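# Coresets for Strongly Log-Concave Subset Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset sampler draws $k$ items from a small set of representatives and then replaces each by a random item that it represents. Li, Jegelka and Sra proposed such samplers for $k$-determinantal point processes, with a guarantee that requires well-separated clusters. We show that neither clusters nor determinants are needed. Every strongly log-concave distribution on $k$-subsets is within total variation distance $\varepsilon$ of a weighted coreset sampler whose size is independent of the number $N$ of items. For small $\varepsilon$, the optimal size $M$ satisfies
$$(c/\varepsilon)^{k-1}\le \ln M\le (k/\varepsilon)^{Ck},$$
and it is doubly exponential in $k$ for every fixed $\varepsilon<1$. For strongly Rayleigh measures and for matroid bases, one exponential suffices. The coresets can be built in time linear in $N$. It also follows that, for fixed $k$ and $\varepsilon$, strongly log-concave distributions can be learned from $O(N)$ samples, although the family has dimension of order $N^k$.

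## 1 Introduction

Many tasks call for a small, diverse subset of a large collection. Standard probabilistic models for such subsets include $k$-determinantal point processes ($k$-DPPs) [16], strongly Rayleigh measures [6], and random bases of matroids. All of them are *strongly log-concave*; equivalently, their generating polynomials are Lorentzian [2, 7].

A diverse sample rarely contains two similar items, so one may hope to merge similar items at little cost. Li, Jegelka and Sra [18] turned this idea into a sampler for $k$-DPPs. They partition the items, keep one *core* per part, sample $k$ cores, and replace each core by a random member of its part. Their error bound is small if the items in each part are nearly interchangeable in all determinants, which holds for sufficiently separated clusters. It does not say whether a good partition into few parts exists in general.

For general strongly log-concave distributions there is reason for doubt. They come with no feature vectors to cluster, and they form a full-dimensional subset of the simplex on $\binom Nk$ outcomes. Nevertheless, we prove the following.

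- **Coresets always exist.** Size $\exp((k/\varepsilon)^{O(k)})$ suffices for error $\varepsilon$, for every strongly log-concave distribution on every ground set.
- **Two exponentials are necessary.** An explicit family built from finite projective spaces needs size $\exp((c/\varepsilon)^{k-1})$. In contrast, $\exp(O(k^4/\varepsilon^2))$ suffices for strongly Rayleigh measures, and $(k/\varepsilon)^{O(k)}$ for weighted matroid bases.
- **Construction is linear in $N$.** It takes $N(k/\varepsilon)^{O(k)}$ time. Once the cores are tabulated, each sample takes $O(k)$ time and no further access to the distribution.
- **Learning is linear in $N$.** For large $N$, the sample complexity of the class lies between $N(c/\varepsilon)^{k+1}$ and $N(k/\varepsilon)^{Ck}$.

**Overview of our approach.** We describe an item by its *profile*, which records how likely it is to complete each set of $k-1$ other items. Items with close profiles can share a core. Log-concavity makes the profiles nearly low-dimensional when one of their $k-1$ arguments varies, but the approximating subspace depends on the other arguments. We multiply the projections onto these varying subspaces. The product nearly fixes every profile, and its Hilbert–Schmidt norm is bounded independently of $N$. Hence a single subspace of bounded dimension approximates all profiles.

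For the lower bound, we add items to a projective geometry. Each new item carries an arbitrary sign for every hyperplane. A weak pairwise repulsion between the new items keeps the distribution strongly log-concave, however many of them are added.

**Related work.** Intermediate sampling and domain sparsification [9, 1, 4] give sampling times nearly independent of $N$, including $\widetilde O(k^\omega)$ per sample for $k$-DPPs [4], where $\omega$ is the matrix multiplication exponent. These methods evaluate the distribution on fresh items for every sample, so they do not compress it. Their preprocessing is far cheaper than tabulating our coresets.

The closest structural results are regularity lemmas for hypergraphs of bounded VC dimension [11], or whose links have bounded VC dimension [8, 13]. Chernikov and Towsner [8] obtain qualitative results by infinitary methods. Gishboliner, Shapira and Wigderson [13] turn homogeneous partitions of the links into a global partition, at the cost of one exponential. Our trace computation is a linear-algebraic version of their idea of changing one coordinate at a time. We use subspaces because our links can already require exponentially many parts. We know of no earlier bound independent of $N$ on coresets for general strongly log-concave distributions.

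## 2 Setup and basic definitions

Let $\mathcal Y$ be a set of $N$ items, let $k\ge2$, and let $P$ be a distribution on its $k$-subsets. We put $P(S)=0$ when $|S|\neq k$. The generating polynomial of $P$ is $g(z)=\sum_S P(S)\prod_{x\in S}z_x$.

We call $P$ *strongly log-concave* (SLC) if $g$ and all its iterated partial derivatives are zero or log-concave on the positive orthant. By Brändén and Huh [7, Theorems 2.25 and 2.30], this is equivalent to the following two conditions.

- **(L1)** The support of $P$ is the set of bases of a matroid.
- **(L2)** For every $(k-2)$-set $V$, the matrix $(P(V\cup\{x,y\}))_{x,y}$ has at most one positive eigenvalue.

A *coreset of size $M$* consists of a partition of $\mathcal Y$ into at most $M$ parts, one core in each part, and weights $w:\mathcal Y\to[0,\infty)$. With $c(x)$ the core of the part containing $x$, it defines
$$\widehat P(S)\ \propto\ P(c(S))\prod_{x\in S}w(x).\tag{1}$$
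To sample from $\widehat P$, first sample from $P$ restricted to the cores, with each core reweighted by the total weight of its part. Then draw one item from each selected part, in proportion to $w$. If $P$ is a $k$-DPP, the first stage is a $k$-DPP on the cores.

The sampler of [18] is the case $w\equiv1$. We allow weights because even the one-item law $P(i)\propto1/i$ needs $\Omega(\log N)$ uniformly sampled parts for small constant error.

Let $M(k,\varepsilon)$ be the least $M$ such that every SLC distribution on $k$-subsets of a finite set has a coreset of size $M$ with $\|P-\widehat P\|_{\rm tv}\le\varepsilon$. Constants $c,C>0$ are absolute unless subscripted.

**Theorem 1.** *Let $k\ge2$ and $0<\varepsilon<1$.*

1. *We have $\ln M(k,\varepsilon)\le (k/\varepsilon)^{Ck}$, and also $\ln M(k,\varepsilon)\le C_k\,\varepsilon^{-2(k-1)}\ln(2/\varepsilon)$.*
2. *If $\varepsilon\le c$, then $\ln M(k,\varepsilon)\ge(c/\varepsilon)^{k-1}$.*
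3. *For each fixed $\varepsilon<1$ and all large $k$, we have $\ln\ln M(k,\varepsilon)\ge c_\varepsilon k$.*

In particular, $\ln\ln M(k,\varepsilon)=\Theta(k\ln(1/\varepsilon))$ whenever $\varepsilon$ is small and at most a fixed negative power of $k$. Part 1 is proved in Section 4, and parts 2 and 3 in Section 6.

Order a sample from $P$ uniformly at random as $(X_1,\dots,X_k)$. Let $\mu$ be the law of this tuple and $\pi$ the law of $X_1$. Items with $\pi(x)=0$ can be given weight zero, so we ignore them when proving existence. For a tuple $U$ of length $j<k$ and of positive probability, set
$$p_U(x)=\Pr[X_{j+1}=x\mid (X_1,\dots,X_j)=U],\qquad f_x(U)=p_U(x)/\pi(x).$$

Write $T=(X_1,\dots,X_{k-1})$. The *profile* of $x$ is the function $f_x(T)$, and we put $F_x(T)=p_T(x)$. Norms of functions of $T$ are taken under the law of $T$. Let $\mathcal N(\delta)$ be the least number of profiles such that every profile is within $L^1$ distance $\delta$ of one of them.

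The general upper bound uses log-concavity only through the next lemma. Its first step is the familiar reverse Cauchy–Schwarz inequality, which also underlies the correlation bounds of [15].

**Lemma 2.** *Let $P$ be SLC, and let $U$ have positive probability and length $k-m$, where $m\ge2$. There are vectors $u_y$ of norm at most one such that, whenever $p_U(y)>0$,*
$$f_x(U,y)=f_x(U)\,(1-\langle u_x,u_y\rangle).\tag{2}$$
*For $y\sim p_U$, they satisfy $\mathbb E u_y=0$ and $C_U:=\mathbb E\,u_yu_y^\top\preceq I/(m-1)$.*

*Proof.* Write $p=p_U$, and let $A$ be the joint law of the next two items given $U$. This matrix is a positive multiple of the Hessian of $\partial_Ug$ at $\mathbf 1$. By log-concavity, it has at most one positive eigenvalue.

Since $A\mathbf 1=p$ and $\mathbf 1^\top A\mathbf 1=1$, the form $A$ is nonpositive on $p^\perp$. Decomposing a vector into a multiple of $\mathbf 1$ and a vector in $p^\perp$ gives $pp^\top-A\succeq0$. Write this matrix as $(p(x)p(y)\langle u_x,u_y\rangle)_{x,y}$, with $u_x=0$ if $p(x)=0$. This gives (2). The diagonal gives $\|u_x\|\le1$, and $(pp^\top-A)\mathbf 1=0$ gives $\mathbb Eu_y=0$.

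Let $z$ be a unit eigenvector of $C_U$ with eigenvalue $\gamma$, and put $h(y)=\langle u_y,z\rangle$. Then $\mathbb Eh^2=\gamma$ and $h^\top Ah=-\gamma^2$. The sum of $h$ over the $m$ remaining items therefore has second moment $m\gamma-m(m-1)\gamma^2$. This is nonnegative, so $\gamma\le1/(m-1)$. ∎

**Lemma 3.** *For $U=(X_1,\dots,X_j)$ with $j<k$, and for every $x$,*
$$f_x(U)\le2^j,\qquad \mathbb Ef_x(U)=1,\qquad \mathbb Ef_x(U)^2\le k,\qquad \mathbb Ef_x(U)^3\le k^4.$$

*Proof.* When $m$ items remain, revealing the next one multiplies $f_x$ by $1-t$. By Lemma 2, conditionally on the past, $|t|\le1$, $\mathbb Et=0$ and $\mathbb Et^2\le1/(m-1)$. Hence
$$\mathbb E(1-t)^2\le \frac m{m-1},\qquad \mathbb E(1-t)^3\le1+\frac4{m-1}\le\Big(\frac m{m-1}\Big)^4.$$
Now use $\prod_{m=2}^k m/(m-1)=k$. ∎

## 3 Coreset sampling

We first show that random cores work whenever the profiles in each part are close on average.

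Fix a partition $\Pi$, a strictly positive distribution $\nu$ on $\mathcal Y$, and $\beta>0$. Scan each part, starting a new piece whenever the next item would raise the current piece's $\nu$-mass above $\beta$. Each piece is a singleton or has mass at most $\beta$. Consecutive pieces of a part have total mass above $\beta$, so there are at most $|\Pi|+2/\beta$ pieces.

Independently in each piece, draw a core from $\nu$ conditioned on that piece. Set $w(x)=\nu(x)/\nu(c(x))$. If the right side of (1) vanishes identically, we count the error as one.

**Lemma 4.** *Let $P$ be SLC. Given functions $h_B(T)$ for $B\in\Pi$, define the distortion*
$$\Delta=\sum_{B\in\Pi}\sum_{x\in B}\|F_x-\nu(x)h_B\|_1.$$
*The random coreset satisfies*
$$\mathbb E\|P-\widehat P\|_{\rm tv}\le4k\Delta+k^2(\beta+\|\pi-\nu\|_1).$$

*Proof.* Let $K_i$ act on measures on $\mathcal Y^k$ by resampling coordinate $i$ from $\nu$ within its piece. This is an $\ell_1$ contraction. The measure $\Pr(T)\nu(x)h_B(T)$, where $x\in B$, is fixed by $K_k$ and lies at distance $\Delta$ from $\mu$. Thus $\|\mu-K_k\mu\|_1\le2\Delta$. By symmetry and telescoping, $\bar\mu=K_1\cdots K_k\mu$ satisfies
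$$\|\mu-\bar\mu\|_1\le2k\Delta.$$

Let $\rho$ and $\bar\rho$ be the densities of $\mu$ and $\bar\mu$ with respect to $\nu^{\otimes k}$. Then $\bar\rho$ is constant on every product of pieces. The ordered, unnormalized version of (1) is
$$\hat\mu(\mathbf x)=\nu^{\otimes k}(\mathbf x)\,\rho(c(x_1),\dots,c(x_k)).$$
On a product of $k$ distinct pieces, the tuple of cores has law $\nu^{\otimes k}$ conditioned on that product. So the expected sum of $|\hat\mu-\bar\mu|$ over the product equals the sum of $|\mu-\bar\mu|$. These products contribute at most $4k\Delta$ to $\mathbb E\|\mu-\hat\mu\|_1$.

On all other tuples $\hat\mu=0$. Lemma 3 gives $\Pr[X_1=x,X_2=y]\le2\pi(x)\pi(y)$, so their $\mu$-mass is at most
$$k^2\sum_{\text{nonsingleton pieces }D}\pi(D)^2\le k^2(\beta+\|\pi-\nu\|_1).$$
Finally, normalizing $\hat\mu$ moves it by at most $\|\mu-\hat\mu\|_1$. Hence $\|P-\widehat P\|_{\rm tv}\le\|\mu-\hat\mu\|_1$. ∎

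Take $\nu=\pi$ and $\beta=\varepsilon/(2k^2)$, and group the items by their nearest profile in an $\varepsilon/(8k)$-net. The lemma gives a coreset with error at most $\varepsilon$ and size at most
$$\mathcal N\big(\varepsilon/(8k)\big)+4k^2/\varepsilon.\tag{3}$$

## 4 Dimension, partition and approximation error

It remains to cover the profiles. They live in a space whose dimension grows with $N$, but they all lie near one subspace of bounded dimension.

**Theorem 5.** *Let $P$ be SLC and $0<\delta<1$. Put $\Lambda=\min\{2^k,\,512k^9/\delta^3\}$. There is a space of functions of $T$, of dimension at most*
$$R=2\,(128k^3\Lambda/\delta^2)^{k-1},$$
*whose $L^2$ distance from every profile is at most $\delta$.*

*Proof.* Set $\lambda=\delta^2/(64k^3)$, so that $\Lambda=\min\{2^k,(k^3/\lambda)^{3/2}\}$. For each $i\le k-1$ we define two orthogonal projections on $L^2(T)$.

*Projection along one coordinate.* Given $T_{-i}=U$, the coordinate $T_i$ has law $p_U$. Take the vectors of Lemma 2 and an orthonormal eigenbasis $\{z\}$ of $C_U$, with eigenvalues $\gamma_z$. The functions $1$ and $y\mapsto\langle u_y,z\rangle/\sqrt{\gamma_z}$, for $\gamma_z>\lambda$, are orthonormal in $L^2(p_U)$.

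Let $E_i$ project onto their span, separately for each $U$. Its kernel with respect to $p_U$ is
$$\kappa_U(y,y')=1+\sum_{\gamma_z>\lambda}\frac{\langle u_y,z\rangle\langle u_{y'},z\rangle}{\gamma_z}.$$
This kernel satisfies
$$\sum_{y'}\kappa_U(y,y')^2p_U(y')=\kappa_U(y,y)\le2/\lambda.\tag{4}$$
By (2) and Lemma 3,
$$\|f_x-E_if_x\|_2^2=\mathbb E_U\Big[f_x(U)^2\sum_{\gamma_z\le\lambda}\gamma_z\langle u_x,z\rangle^2\Big]\le k\lambda.\tag{5}$$

*Truncation.* Let $D_i$ multiply by the indicator of $f_{T_i}(T_{-i})\le\Lambda$. If $\Lambda=2^k$, then $D_i=I$. Otherwise, note that
$$\mathbb E\,f_{T_i}(T_{-i})^2=\sum_y\pi(y)\,\mathbb Ef_y(T_{-i})^3\le k^4.$$
The discarded event therefore has probability at most $k^4/\Lambda^2$, and Hölder's inequality gives
$$\|f_x-D_if_x\|_2^2\le(k^4)^{2/3}(k^4/\Lambda^2)^{1/3}=k\lambda.\tag{6}$$

*The product.* Define
$$G=(D_1E_1)(D_2E_2)\cdots(D_{k-1}E_{k-1}).$$
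The positive semidefinite operator $GG^*$ is a product of $4(k-1)$ of these projections. Telescoping with (5) and (6) gives
$$\|f_x-GG^*f_x\|_2\le4k\sqrt{k\lambda}=\delta/2.$$
Let $\mathcal V$ be spanned by the eigenvectors of $GG^*$ with eigenvalue at least $1/2$. Every $f_x$ is then within $\delta$ of $\mathcal V$, and $\dim\mathcal V\le2\operatorname{tr}(GG^*)$.

*The trace.* View the operators as matrices indexed by tuples of positive probability. The $i$th factor of $G$ changes only coordinate $i$. Hence at most one path contributes to the entry $G(\mathbf y,\mathbf y')$, and only its reversal contributes to $G^*(\mathbf y',\mathbf y)$. During step $i$, the unchanged coordinates are
$$U_i=(y'_1,\dots,y'_{i-1},y_{i+1},\dots,y_{k-1}).$$
Summing over paths that stay in the support, we get
$$
\begin{aligned}
\operatorname{tr}(GG^*)&=\sum_{\mathbf y,\mathbf y'}\prod_{i=1}^{k-1}\mathbf 1[p_{U_i}(y_i)\le\Lambda\pi(y_i)]\;p_{U_i}(y_i)\,\kappa_{U_i}(y_i,y_i')^2\,p_{U_i}(y'_i)\\
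&\le\Lambda^{k-1}\sum_{\mathbf y}\prod_i\pi(y_i)\ \sum_{\mathbf y'}\prod_i\kappa_{U_i}(y_i,y'_i)^2p_{U_i}(y'_i).
\end{aligned}
$$
The tuple $U_i$ does not involve $y'_i,\dots,y'_{k-1}$. We may therefore sum over $y'_{k-1}$, then $y'_{k-2}$, and so on, applying (4) each time. The result is $\operatorname{tr}(GG^*)\le(2\Lambda/\lambda)^{k-1}=R/2$. ∎

*Proof of Theorem 1, part 1.* By Lemma 3, the projections of the profiles onto $\mathcal V$ lie in a ball of radius $\sqrt k$. Cover it by at most $(1+2\sqrt k/\delta)^R$ balls of radius $\delta$. Two profiles that project into the same ball are within $4\delta$ in $L^2$, and hence in $L^1$. Thus
$$\ln\mathcal N(4\delta)\le R\ln(1+2\sqrt k/\delta).\tag{7}$$
Take $\delta=\varepsilon/(32k)$ and apply (3). The two terms in the definition of $\Lambda$ give the two stated bounds. ∎

### 4.1 Sufficient conditions for smaller coresets

A distribution is *strongly Rayleigh* if $g$ has no zero with all coordinates in the open upper half-plane. Every $k$-DPP is strongly Rayleigh [6], and every strongly Rayleigh distribution on $k$-subsets is SLC [7].

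**Lemma 6.** *If $P$ is strongly Rayleigh, then $f_x\le k$ and $\ln\mathcal N(\delta)\le Ck^2/\delta^2$. Hence $P$ has a coreset of size $\exp(O(k^4/\varepsilon^2))$ with error at most $\varepsilon$.*

*Proof.* For $v\in\mathbb R^{\mathcal Y}$, the monic polynomial $t\mapsto g(t\mathbf 1-v)$ has real roots. Following [5], let $|v|_g^2$ be the sum of their squares. By Newton's identities this is a quadratic form in $v$, and it is nonnegative.

Gårding's theorem [12] says that the polarization of $g$ is nonnegative on the closure of the cone of vectors whose roots are all positive. This closure contains the coordinate vectors and the vectors $|v|_g\mathbf 1\pm v$. Evaluating the polarization at $e_{T_1},\dots,e_{T_{k-1}}$ and $|v|_g\mathbf 1\pm v$ gives
$$\Big|\sum_xp_T(x)v(x)\Big|\le|v|_g\qquad\text{for every }T.$$
So $v\mapsto\sum_xv(x)F_x$ has Hilbert–Schmidt norm at most one, as a map from the Euclidean space defined by $|\cdot|_g$ into $L^2(T)$.

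The profile $f_x$ is the image of $e_x/\pi(x)$, whose roots are $k,0,\dots,0$. Therefore $f_x\le k$, and the set of profiles has Gaussian width at most $k$. Sudakov's inequality [17] bounds the logarithm of the size of a $\delta$-separated subset by $Ck^2/\delta^2$. Now apply (3). ∎

**Lemma 7.** *If $P(S)\propto\prod_{x\in S}a_x$ on the bases of a rank-$k$ matroid, with all $a_x>0$, then $P$ has a coreset of size $(k/\varepsilon)^{O(k)}$ with error at most $\varepsilon$.*

*Proof.* Such a $P$ is SLC [2, 7]. Its profiles have the form
$$f_x(T)=b_x\,h(T)\,\mathbf 1[x\notin\operatorname{cl}T],$$
with scalars $b_x$ and a common positive function $h$. If the indicators shatter $T_1,\dots,T_d$, then the flats $\bigcap_{i\le j}\operatorname{cl}T_i$ strictly decrease with $j$, so $d\le k$.

By Sauer's lemma, any $d\ge k$ tests of the form $f_x(T_i)>t_i$ have at most $(d+1)(ed/k)^k$ joint outcomes. The profiles thus have pseudo-dimension $O(k)$. This remains true after capping them at $k/\delta$, which by Lemma 3 changes each by at most $\delta$ in $L^1$.

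Haussler's theorem [14] bounds $\gamma$-separated sets in $L^1$ by $e(d+1)(2e/\gamma)^d$ for $[0,1]$-valued classes of pseudo-dimension $d$. With $\gamma=\delta^2/k$, it gives $\mathcal N(3\delta)\le(k/\delta)^{O(k)}$. Apply (3). ∎

## 5 Efficient construction

Suppose that we can evaluate $P$ up to a common factor, and that we know one set in its support. We count oracle calls and real arithmetic operations. The algorithm below compares profiles at a few random tuples and never computes $\mathcal V$.

**Algorithm 1** (parameters $\delta\le1/2$ and $t$).

1. Draw independent copies $T^1,\dots,T^t$ of $T$. Compute all values $F_x(T^j)$ with $Nt$ oracle calls.
2. Set $\nu(x)=\frac{1-\delta}t\sum_jF_x(T^j)+\frac\delta N$.
3. Round each coordinate of $(F_x(T^j)/\nu(x))_{j\le t}$ down to a multiple of $\delta$. Group the items with equal rounded vectors.
4. Refine this partition and draw cores as in Section 3, with $\beta=\delta$.

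**Theorem 8.** *For SLC $P$, one can construct a coreset of size $\exp((k/\varepsilon)^{O(k)})$ in time $N(k/\varepsilon)^{O(k)}$, with error at most $\varepsilon$ with probability at least $0.9$. For strongly Rayleigh $P$, both occurrences of $(k/\varepsilon)^{O(k)}$ can be replaced by $(k/\varepsilon)^{O(1)}$.*

*Proof.* Take $\delta=c\varepsilon/k^2$. Let $b=2^k$, or $b=k$ in the strongly Rayleigh case, so that all profiles are at most $b$. Using (7) or Lemma 6, choose $t\ge Cb^2\delta^{-2}\ln(2\mathcal N(\delta))$ of the stated order.

A rounded vector divided by $\delta$ has nonnegative integer entries with sum at most $2t/\delta$. There are thus at most $(9/\delta)^t+2/\delta$ pieces.

Fix a minimal $\delta$-net $\mathcal F$ of profiles. For each $x$, choose $h_x\in\mathcal F$ with $\|F_x-\pi(x)h_x\|_1\le\delta\pi(x)$. Any choice works if $\pi(x)=0$. Write $\|h\|_{\rm emp}=t^{-1}\sum_j|h(T^j)|$, and put
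$$a=\|\pi-\nu\|_1,\qquad a'=\sum_x\|F_x-\pi(x)h_x\|_{\rm emp}.$$
We have $\mathbb Ea'\le\delta$, and Lemma 3 gives $\mathbb Ea\le\sqrt{k/t}+2\delta\le3\delta$. By the inequalities of Markov and Hoeffding, with probability at least $0.97$ both of the following hold:

- $a+a'=O(\delta)$.
- All empirical distances within $\mathcal F\cup\{0\}$ are within $\delta$ of the true $L^1$ distances.

For each part $B$, let $h_B\in\mathcal F$ be empirically closest to its rounded vector. For $x\in B$,
$$\|h_x-h_B\|_1\le2\|h_x-F_x/\nu(x)\|_{\rm emp}+3\delta.$$
Multiply by $\nu(x)$ and sum. Since $\|h_x\|_1=1$ and $\|h_x\|_{\rm emp}\le2$, we obtain
$$\Delta\le\delta+a+2(a'+2a)+3\delta=O(\delta).$$
Lemma 4 bounds the expected error by $O(k^2\delta)$. For small enough $c$, the error exceeds $\varepsilon$ with conditional probability at most $0.01$.

Finally, from any supported set, the down-up walk reaches total variation error $\gamma$ in $O(k\log(k/\gamma))$ steps [3]. Each step costs $O(N)$. Taking $\gamma=0.01/t$ implements step 1 within the stated time and failure probability. ∎

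Alias tables for the parts and for the $\binom Mk$ sets of cores take a further $O(N+kM^k)$ time. After that, each sample costs $O(k)$.

## 6 Lower bounds

Our lower bounds allow an arbitrary first stage. Call a distribution $Q$ *$M$-simple* if, for some labeling $\ell:\mathcal Y\to[M]$ and some nonnegative $\Phi$ and $w$,
$$Q(S)=\Phi(\text{multiset of labels of }S)\prod_{x\in S}w(x).$$
Every coreset of size $M$ defines an $M$-simple distribution.

### 6.1 Constructing the distribution

Let $q$ be a prime power, and set
$$n_j=\frac{q^j-1}{q-1},\qquad n=n_k,\qquad \eta=\frac1{20(q+1)}.$$
The projective space of $\mathbb F_q^k$ has $n$ points and a set $\mathcal H$ of $n$ hyperplanes. An independent set of $k-j$ points lies in $n_j$ hyperplanes. Let $I_j$ be the number of independent $j$-sets of points, and put $\tau=I_k/I_{k-1}$.

The ground set consists of the points together with a nonempty finite set $Z$ of new items. Each $z\in Z$ carries an arbitrary function $\sigma_z:\mathcal H\to\{\pm1\}$. For nonempty $J\subseteq Z$, define functions on $\mathcal H$ by
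$$\psi_{\{z\}}=1+\eta\sigma_z,\qquad \psi_J=1-\frac{\eta}{\binom{|J|}2}\sum_{\{z,z'\}\subseteq J}\sigma_z\sigma_{z'}\quad(|J|\ge2).$$
All these functions take values in $[1-\eta,1+\eta]$.

Consider a $k$-set $U\cup J$, where $U$ consists of points and $J\subseteq Z$ has size $j$. Its weight is zero if $U$ is dependent. Otherwise its weight is
$$W(U\cup J)=2^{-\binom j2}\Big(\frac\tau{|Z|}\Big)^j\varphi(U,J),\qquad \varphi(U,J)=\frac1{n_j}\sum_{H\supseteq U}\psi_J(H),\tag{8}$$
with $\varphi(U,\emptyset)=1$. Let $P_\sigma$ be proportional to $W$.

**Lemma 9.** *For every $Z$ and every choice of signs, $P_\sigma$ is SLC. The total weight lies between $I_k$ and $3I_k$.*

*Proof.* The ratios $I_{i+1}/I_i=(n-n_i)/(i+1)$ decrease with $i$, so $\tau^jI_{k-j}\le I_k$. The sets with $|J|=j$ therefore have total weight at most $(1+\eta)I_k/j!$, and exactly $I_k$ when $j=0$. This proves the second claim.

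The support is the set of bases of the rank-$k$ truncation of the direct sum of the projective geometry and the free matroid on $Z$. This proves (L1).

For (L2), fix an independent set $U$ and a set $J$ of size $j$, with $|U|+j=k-2$. The quotient by the span of $U$ has dimension $j+2$. The quadratic form in (L2) depends on the point variables only through their sums $a_y$ over the points $y$ of this quotient. Let $\xi_z$, for $z\in Z\setminus J$, be the other variables multiplied by $2^{-j}\tau/|Z|$. Up to a positive factor, the form is $Q_1+2Q_2+\frac12Q_3$, where
$$
\begin{aligned}
Q_1&=\sum_{y\ne y'}a_ya_{y'}\,\varphi(U+y+y',J),\\
Q_2&=\sum_{y,z}a_y\xi_z\,\varphi(U+y,J+z),\\
Q_3&=\sum_{z\ne z'}\xi_z\xi_{z'}\,\varphi(U,J+z+z').
\end{aligned}
$$
Put $s=\sum_ya_y$. It suffices to show that the form is nonpositive on the hyperplane $\sum_z\xi_z=-s$.

Below, $H$ ranges over the $n_{j+2}$ hyperplanes containing $U$, and $\|\cdot\|$ is the root mean square over them. Define
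$$A(H)=\sum_{y\in H}a_y,\qquad \Xi(H)=\sum_z\xi_z\sigma_z(H),\qquad |a|^2=\sum_ya_y^2,$$
$$D^2=s^2+(q+1)|a|^2,\qquad b=\eta\Big/\binom{j+2}2,\qquad \zeta=\sqrt b\,\|\Xi\|.$$
Counting hyperplanes through one and two points gives
$$\sum_HA(H)^2=n_js^2+(n_{j+1}-n_j)|a|^2.\tag{9}$$
We also use $n_{i+1}/n_i\le q+1$ for $i\ge1$, and $n_jn_{j+2}\le n_{j+1}^2$.

*Two points.* If $j=0$, then $Q_1=s^2-|a|^2$. For $j\ge1$,
$$Q_1=s^2-|a|^2+\frac1{n_j}\sum_H(\psi_J(H)-1)\Big(A(H)^2-\sum_{y\in H}a_y^2\Big).$$
By (9), in both cases
$$Q_1\le s^2-|a|^2+2\eta D^2.$$

*A point and a new item.* We can write $\psi_{J+z}=1+r+r'\sigma_z$, where the functions $r,r'$ do not depend on $z$ and satisfy $|r|\le\eta$ and $|r'|\le2\eta/(j+1)$. In particular, $\|r'\Xi\|\le2\sqrt\eta\,\zeta$. By Cauchy–Schwarz and (9), every function $h$ satisfies
$$\frac1{n_{j+1}}\sum_H|A(H)h(H)|\le D\|h\|.$$
Therefore
$$Q_2=-s^2+\frac1{n_{j+1}}\sum_HA(H)\,(-sr+r'\Xi)(H)\le-s^2+\eta D^2+2\sqrt\eta\,D\zeta.$$

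*Two new items.* Let $e_1,e_2$ be the first two elementary symmetric functions of $(\sigma_z)_{z\in J}$. Then
$$\psi_{J+z+z'}=1-b\big(e_2+e_1(\sigma_z+\sigma_{z'})+\sigma_z\sigma_{z'}\big).$$
The right side is at least $1-\eta$ even when $z=z'$, so adding these diagonal terms can only increase $Q_3$. Since $b|e_2|\le\eta$ and $\sqrt b\,|e_1|\le\sqrt{2\eta}$, we get
$$Q_3\le s^2+\eta D^2+2\sqrt{2\eta}\,D\zeta-\zeta^2.$$

Combining the three bounds and maximizing over $\zeta$ yields
$$
\begin{aligned}
Q_1+2Q_2+\tfrac12Q_3&\le-\tfrac12s^2-|a|^2+\tfrac92\eta D^2+(4+\sqrt2)\sqrt\eta\,D\zeta-\tfrac12\zeta^2\\
&\le-\frac{D^2}{q+1}+20\eta D^2=0.\qquad\blacksquare
\end{aligned}
$$

### 6.2 The error of small coresets

Now let $Z=\{\pm1\}^{\mathcal H}$ and $\sigma_z=z$, so that every sign pattern is an item. Call the resulting distribution $P_{k,q}$.

**Lemma 10.** *If $M\le e^{n/8}/(2n+2)$, then every $M$-simple $Q$ satisfies $\|P_{k,q}-Q\|_{\rm tv}\ge\eta/48$.*

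*Proof.* Consider the event that the sample consists of $z$ and $k-1$ points spanning $H$. Every hyperplane is spanned by equally many such sets. By Lemma 9, the event has probability
$$\frac\alpha{n|Z|}(1+\eta z(H))$$
under $P_{k,q}$, for a constant $\alpha\ge1/3$. Under $Q$, its probability has the form $\frac\alpha{n|Z|}w(z)\Psi(\ell(z),H)$ for some nonnegative $\Psi$.

Let $\hat z(H)=1$ if $w(z)\Psi(\ell(z),H)>1$, and $\hat z(H)=-1$ otherwise. For a given label, $\hat z$ describes a superlevel set of one fixed function on $\mathcal H$. So there are at most $M(n+1)$ possible vectors $\hat z$.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of $Z$. Hence at least half of all $z$ disagree with $\hat z$ on at least $n/4$ hyperplanes. Each disagreement contributes at least $\alpha\eta/(n|Z|)$ to $\|P_{k,q}-Q\|_1$. This norm is therefore at least $\eta/24$. ∎

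*Proof of Theorem 1, part 2.* Let $q$ be the largest power of two with $\varepsilon<\eta/48=1/(960(q+1))$. For small $\varepsilon$, we have $q\ge128$ and $q\ge1/(2880\varepsilon)$. Since $n\ge q^{k-1}\ge128$, Lemma 10 gives
$$\ln M(k,\varepsilon)\ge n/8-\ln(2n+2)\ge n/16\ge(q/16)^{k-1}.\qquad\blacksquare$$

*Proof of Theorem 1, part 3.* Put $\gamma=1/2880$, and choose an integer $r=r(\varepsilon)$ with $(1-\gamma^2)^{r/2}<1-\varepsilon$. Write $k=d_1+\dots+d_r$ with all $d_i\ge\lfloor k/r\rfloor$. Let $P$ be the product of the distributions $P_i=P_{d_i,2}$ on disjoint ground sets. It is SLC.

Suppose that $k$ is large and $\ln M\le2^{\lfloor k/r\rfloor}/32$. By Lemma 10, each $P_i$ is at distance at least $\gamma$ from all $M$-simple distributions.

We use the affinity $\operatorname{aff}(P,Q)=\sum_S\sqrt{P(S)Q(S)}$, which satisfies
$$1-\operatorname{aff}(P,Q)\le\|P-Q\|_{\rm tv}\le\sqrt{1-\operatorname{aff}(P,Q)^2}.$$
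Let $Q$ be $M$-simple, and let $L_i$ be the multiset of labels sampled in block $i$. Given $L=(L_1,\dots,L_r)$, the blocks are independent under both $P$ and $Q$, and the law of block $i$ depends only on $L_i$. Let $a_i(L_i)$ be the affinity of its two conditional laws, or zero if either is undefined. By Cauchy–Schwarz,
$$\operatorname{aff}(P,Q)=\sum_L\sqrt{P(L)Q(L)}\prod_ia_i(L_i)\le\prod_i\Big(\sum_{L_i}P_i(L_i)a_i(L_i)^2\Big)^{1/2}.$$
If the $i$th factor is nonzero, it equals $\operatorname{aff}(P_i,Q_i)$ for the following $Q_i$: draw $L_i$ in proportion to $P_i(L_i)a_i(L_i)^2$, and then follow the conditional law under $Q$. This $Q_i$ is $M$-simple, so the factor is at most $\sqrt{1-\gamma^2}$. Hence $\|P-Q\|_{\rm tv}>\varepsilon$. ∎

## 7 Learning from samples

Let $m(N,k,\varepsilon)$ be the least number of independent samples from which every SLC distribution on the $k$-subsets of $N$ items can be estimated to total variation error $\varepsilon$ with probability $0.9$. We do not restrict running time.

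**Theorem 11.** *For $\varepsilon\le c$ and $N\ge N_0(k,\varepsilon)$,*
$$N(c/\varepsilon)^{k+1}\le m(N,k,\varepsilon)\le N(k/\varepsilon)^{Ck}.$$

*Proof.* Let $M=M(k,\varepsilon)$. A coreset sampler is specified by a partition, a distribution on each part, and a distribution on $k$-sets of parts. Discretize these distributions to $\ell_1$ accuracies $\varepsilon/k$ and $\varepsilon$, respectively. This gives a $2\varepsilon$-cover of the SLC class of size
$$K\le M^N(3k/\varepsilon)^N(3/\varepsilon)^{M^k}.$$
The minimum distance estimator over such a cover has error $O(\varepsilon)$ with $O(\varepsilon^{-2}\ln 2K)$ samples [10]. For $N\ge M^k$, Theorem 1 bounds this by $N(k/\varepsilon)^{O(k)}$. Rescaling $\varepsilon$ proves the upper bound.

For the lower bound, choose $q$ as in the proof of Theorem 1, part 2, so that $\varepsilon<\eta/48$. Take $|Z|=N-n\ge N/2$. The distributions $P_\sigma$ of Lemma 9 are indexed by $d=n|Z|$ signs.

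Flipping $\sigma_z(H)$ changes $\varphi(U,J)$ only if $z\in J$ and $U\subseteq H$, and then by at most $2\eta/n_j$. These sets form a fraction $jn_j/d$ of the supported sets with $|J|=j$. Consequently, the weights $W,W'$ before and after the flip satisfy
$$\|\sqrt W-\sqrt{W'}\|_2^2\le C\sum_{j\ge1}\frac{I_k}{j!}\cdot\frac{jn_j}d\cdot\frac{\eta^2}{n_j^2}=O(I_k\eta^2/d).$$
After normalization, the squared Hellinger distance is $O(\eta^2/d)$. With at most $cd/\eta^2$ samples, neighboring sign vectors thus give sample laws within total variation distance $0.1$. By Assouad's lemma [10], every estimator of a uniformly random $\sigma$ then gets at least a $0.45$ fraction of the signs wrong in expectation.

Now let $\sigma,\sigma'$ differ in a fraction $\theta$ of their signs. Let $\Delta_j$ be the contribution to $\|P_\sigma-P_{\sigma'}\|_1$ of the sets with $|J|=j$. If the total weights are $V$ and $V'$, then
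$$\Delta_0=I_k\,|1/V-1/V'|,\qquad \Delta_1\ge2\eta\theta I_k/V-2\Delta_0.$$
Since $V\le3I_k$, it follows that $\|P_\sigma-P_{\sigma'}\|_{\rm tv}\ge\eta\theta/6$.

Rounding a learner's output to the nearest $P_{\sigma'}$ therefore gets at most a $0.1+12\varepsilon/\eta<0.45$ fraction of the signs wrong in expectation. So the learner needs more than $cd/\eta^2$ samples, which gives the stated bound. ∎

## 8 Conclusion

Strong log-concavity alone guarantees that a distribution on $k$-subsets is close to a two-stage sampler with boundedly many cores. The number of cores is doubly exponential in $k$ for the whole class, while one exponential suffices for strongly Rayleigh measures and for matroid bases. These worst-case sizes are too large to tabulate in practice, and in the general case the lower bound shows that no choice of partition avoids this.

Two quantitative gaps remain. For fixed $\varepsilon$, we place $\ln\ln M$ between orders $k$ and $k\ln k$. For fixed $k$, we place the exponent of $1/\varepsilon$ in $\ln M$ between $k-1$ and $2(k-1)$.
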